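\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Shat}{\widehat{S}}
\newcommand{\shat}{\widehat{\sigma}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\td}{t^\dagger}
\newcommand{\Cp}{C^{\mathrm p}}

\title{A Short Proof of the Variance-Adaptive Regret Bound\\
  for Kaplan--Meier Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-armed bandits whose arms are compared by survival
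probability at a fixed age and whose outcomes are censored and reported
late. Cui and Papanicolaou proved that their KM-UCB policy with a review
step has logarithmic regret, with an exploration term governed by the
Kaplan--Meier variances of the arms. We give a short proof of this theorem
for the same policy under the same assumptions, with explicit constants.
The proof rests on one inequality for a product over the observed failures.
It yields both the validity of the policy's confidence bound and a
variance-free deviation bound for the square root of the Nelson--Aalen
estimator. A single estimate for each arm then controls the regret. The
product inequality also gives the authors' fixed-cohort empirical Bernstein
bound, without influence functions.
\end{abstract}

%% ===========================================================================
\section{Introduction}\label{sec:intro}

A bandit policy for a clinical trial must assign each patient while earlier
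patients are still being followed. When the endpoint is survival to a target
age, some records end in dropout, some are unfinished, and some have not been
reported at all. The Kaplan--Meier (KM) estimator \cite{KM} uses such
records, and Greenwood's formula estimates its variance.

Cui and Papanicolaou \cite{CP} combine the two into an upper confidence
index. Since this index can abandon the best arm after a few early failures,
they add a review step based on completed records. Their main regret theorem
\cite[Theorem~3.4]{CP} states that
\begin{equation}\label{eq:target}
 \E[\cR(T)]\le C\sum_{k\ne k^*}\frac{V_k}{\Delta_k}\ln T
   +C_{\mathrm{rem}}\ln T ,
\end{equation}
where $\Delta_k$ is the gap of arm $k$, $V_k$ is its asymptotic KM variance,
and the constants do not depend on $T$. This paper gives a simpler proof of
\eqref{eq:target}.

\subsection{Related work}

Counting the pulls of an arm until its confidence width falls below its gap
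is the method of Auer, Cesa-Bianchi and Fischer \cite{ACF}. Audibert, Munos
and Szepesv\'ari \cite{AMS} treat estimated variances, and Joulani, Gy\"orgy
and Szepesv\'ari \cite{JGS} show that delays have an additive cost. Our last
step integrates a count over gap levels, a device familiar from combinatorial
bandits \cite{CWY}.

\paragraph{Censored bandits}
Abernethy, Amin and Zhu \cite{AAZ} used KM estimates in a bandit problem with
censored feedback. The only earlier proof of \eqref{eq:target} that we know
is in \cite[Section~S.7]{CP}, and we keep three of its ideas. The review
bound is validated by an observed-variation inequality and a union bound over
prefixes. The realtime data are compared with a completed prefix by
telescoping over risk counts. A blocked review is charged to the candidate's
latest pull. Everything we need of these ideas is proved below.

\paragraph{Concentration under censoring}
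Finite-sample inequalities for censored data appear in \cite{BLM,Goldberg},
and Bernstein inequalities with observed variation in \cite{GG}. Our product
inequality comes from a particular choice of the classical likelihood-ratio
martingale of a counting process \cite{ABGK}, in which the risk count $Y$ is
replaced by $Y+\lambda$. The same shift occurs in the likelihood-ratio
intervals of Thomas and Grunkemeier \cite{TG}. Tail bounds on the square-root
scale go back to Okamoto \cite{Okamoto} in the binomial case.

\subsection{Contributions}

We prove \eqref{eq:target} for all admissible parameters of the policy
(Theorem~\ref{thm:regret}). As in \cite{CP}, the constant $C$ involves neither
the gaps nor the delays. Ours is also free of the arms' hazards. The proof is
simpler in three respects.

\begin{enumerate}
\item \emph{Concentration.} The proof in \cite{CP} uses an
observed-variation inequality together with the continuous-time
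Bernstein--Freedman inequality. Here one product inequality
(Lemma~\ref{lem:product}) does both jobs. The only fact imported from
survival analysis is the compensator of the failure count.

\item \emph{Widths.} In \cite{CP}, the index is bounded from above, the index
from below, and the review bound from above in three calculations. The last
needs a hazard-dependent grid point and a case split. We bound the review
radius deterministically and obtain all three from one estimate for the
Nelson--Aalen sum (Lemma~\ref{lem:spread}).

\item \emph{Counting.} The analysis of the three outcomes of a review becomes
one chain of inequalities (Lemma~\ref{lem:dichotomy}), and the sums of
piecewise widths become one elementary integral.
\end{enumerate}

The other principal result of \cite{CP} is an empirical Bernstein bound for a
fixed cohort. The regret theorem does not depend on it, but it too follows
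quickly from the product inequality (Theorem~\ref{thm:bernstein}).

\subsection{Organization}
Section~\ref{sec:conc} treats a single cohort. Section~\ref{sec:bandit}
describes the model and the policy and proves the regret bound.
Section~\ref{sec:conclusion} gives closing remarks. The supplement contains
only the proof of Theorem~\ref{thm:bernstein} and its comparison with
\cite{CP}.

%% ===========================================================================
\section{Survival estimators and concentration inequalities}\label{sec:conc}

\subsection{Survival analysis preliminaries}

Fix a target age $\td$. A subject has a survival time $\tau$ and a censoring
time $\zeta$, and produces the record $X=\min\{\tau,\zeta\}$,
$\delta=\mathbf 1\{\tau\le\zeta\}$. Put $S(u)=\Prob(\tau>u)$,
$\Lambda(u)=-\ln S(u)$ and $y(u)=\Prob(X\ge u)$.

\begin{assumption}\textbf{(Record law)}\label{ass:law}
The times $\tau$ and $\zeta$ are nonnegative and independent, $\tau$ has a
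continuous distribution, and $y(\td)\ge p>0$.
\end{assumption}

Write $\mu=S(\td)$, and let $\Lambda$ without an argument mean
$\Lambda(\td)$. Then $\mu=e^{-\Lambda}\ge p$, and the asymptotic KM variance
satisfies
\begin{equation}\label{eq:V}
 V=\mu^2\int_0^{\td}\frac{d\Lambda(u)}{y(u)}\ge p^2\Lambda .
\end{equation}

For a finite set of records, let $Y(u)$ count those with $X\ge u$, and let
$N(u)$ count the observed failures through age $u$. Almost surely the failure
ages differ from each other and from $\td$, and we assume this throughout.
The risk counts $Y_1,Y_2,\dots$ at the failure ages in $[0,\td]$ are then
distinct integers greater than $Y(\td)$. The Nelson--Aalen estimate, its
observed variation, the KM estimate and the Greenwood variance are
\[
 A=\sum_i\frac1{Y_i},\qquad W=\sum_i\frac1{Y_i^2},\qquad
 \Shat=\prod_i\Bigl(1-\frac1{Y_i}\Bigr),\qquad
 \shat^2=\Shat^2\sum_i\frac1{Y_i(Y_i-1)},
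\]
with $\shat^2=0$ if some $Y_i=1$. The first lemma controls all of them
through $A$.

\begin{lemma}\textbf{(Reduction to the Nelson--Aalen sum)}\label{lem:det}
If $Y(\td)\ge s>0$, then $\max\{W,\shat^2\}\le A/s$ and
$|\Shat-e^{-A}|\le1/s$. Adding one record changes $A$ by at most $1/s$.
\end{lemma}
\begin{proof}
Both $W$ and $\shat^2$ are at most $\sum_i1/[Y_i(Y_i-1)]$. This sum is at
most $A/s$ because $Y_i-1\ge s$, and at most $1/s$ by telescoping. Comparing
factor by factor gives
$|\Shat-e^{-A}|\le\sum_i|1-1/Y_i-e^{-1/Y_i}|\le W\le1/s$. A new record raises
each $Y_i$ by at most one, which lowers $A$ by at most $W$. It also adds at
most one term, of size at most $1/s$.
\end{proof}

\subsection{Concentration inequalities for a fixed cohort}

Now take $n$ i.i.d.\ records satisfying Assumption~\ref{ass:law}. We use the
following textbook fact \cite[Sections~1.3 and~1.5]{FH}. In the filtration
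generated by the observations up to age $u$, the process
$N(u)-\int_0^uY\,d\Lambda$ is a martingale on $[0,\td]$, and so is the
integral of any bounded predictable process against it.

\begin{lemma}\textbf{(Product inequality)}\label{lem:product}
For every real $\lambda$,
\[
 \E\Bigl[\mathbf 1\{Y(\td)>-\lambda\}
   \prod_i\Bigl(1+\frac{\lambda}{Y_i}\Bigr)\Bigr]\le e^{\lambda\Lambda}.
\]
Hence, for $x>0$, outside an event of probability at most $e^{-x}$,
\begin{equation}\label{eq:product}
 Y(\td)>-\lambda\quad\Longrightarrow\quad
 \sum_i\ln\Bigl(1+\frac{\lambda}{Y_i}\Bigr)\le\lambda\Lambda+x .
\end{equation}
\end{lemma}
\begin{proof}
Let $f(u)=\lambda/Y(u)$ if $Y(u)>\max\{0,-\lambda\}$, and $f(u)=0$ otherwise.
This process is bounded and predictable, and $f>-1$. The positive bounded
process
\[
 Z(u)=\exp\Bigl(-\int_0^ufY\,d\Lambda\Bigr)
      \prod_{\text{failure ages }v\le u}\bigl(1+f(v)\bigr)
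\]
satisfies $dZ(u)=Z(u-)f(u)\{dN(u)-Y(u)\,d\Lambda(u)\}$, so $\E Z(\td)=1$. If
$Y(\td)>-\lambda$, then $fY\le\lambda$ on $[0,\td]$ and $f=\lambda/Y$ at every
failure. Thus $Z(\td)\ge e^{-\lambda\Lambda}\prod_i(1+\lambda/Y_i)$ on this
event, which proves the first claim. Markov's inequality gives the second.
\end{proof}

Two lower bounds on the logarithm turn \eqref{eq:product} into the two tail
bounds we need. Part~(a) recovers the tail bound of \cite[Lemma~S.7.1]{CP}.

\begin{lemma}\textbf{(Tails of the Nelson--Aalen estimate)}\label{lem:tails}
For $\lambda,s,x>0$,
\begin{enumerate}
\item[\textup{(a)}]
 $\Prob\bigl(A-\Lambda>\lambda W/2+x/\lambda\bigr)\le e^{-x}$;
\item[\textup{(b)}]
 $\Prob\bigl(Y(\td)\ge s,\ |\sqrt A-\sqrt\Lambda|>\sqrt{x/s}\bigr)\le2e^{-x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), insert $\ln(1+z)\ge z-z^2/2$, valid for $z\ge0$, into
\eqref{eq:product}.

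For (b), assume $\Lambda>0$, since otherwise $A=0$ almost surely. Take
$\theta>0$ and $\lambda=s(\theta-1)>-s$. If $Y(\td)\ge s$, concavity gives
$\ln(1+\lambda/Y_i)\ge(s/Y_i)\ln\theta\ge(s/Y_i)(1-1/\theta)$, so
\eqref{eq:product} yields
\[
 (1-1/\theta)A\le(\theta-1)\Lambda+x/s .
\]
Choose $\theta=1\pm\sqrt{x/(s\Lambda)}$. Then $x/s=(\theta-1)^2\Lambda$, and
the display reads $(\theta-1)(A-\theta^2\Lambda)\le0$. The upper sign gives
$\sqrt A\le\sqrt\Lambda+\sqrt{x/s}$. The lower sign gives
$\sqrt A\ge\sqrt\Lambda-\sqrt{x/s}$, which holds trivially if that choice of
$\theta$ is not positive.
\end{proof}

The product inequality also gives a bound with the Greenwood radius. It is
not used in Section~\ref{sec:bandit}.

\begin{theorem}\textbf{(Empirical Bernstein bound for the KM estimate)}
\label{thm:bernstein}
Suppose $\Lambda>0$ and $w\ge1$, and put
$\varepsilon=(1+1/\Lambda)p^{-2}\sqrt{2w/n}$. Then
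\[
 \Prob\Bigl(|\Shat-\mu|>\sqrt{2w\shat^2}\Bigr)
 \le2e^{-(1-10\varepsilon)w}+4e^{-w}.
\]
\end{theorem}
Section~\ref{app:bernstein} proves this and shows that it implies
\cite[Theorem~2.2]{CP}.

%% ===========================================================================
\section{The survival bandit model and the regret of KM-UCB}\label{sec:bandit}

The model and the policy in the next two subsections are those of \cite{CP}.

\subsection{Survival bandit model}\label{sec:model}

There are $K\ge2$ arms. Each has its own i.i.d.\ sequence of potential
records satisfying Assumption~\ref{ass:law} with a common $p$. Write
$\mu_k,\Lambda_k,V_k$ for the quantities of Section~\ref{sec:conc} on arm
$k$. At round $j$ the policy selects an arm $a_j$, and patient $j$ receives
the next record $(X_j,\delta_j)$ of that arm. Let $N_k(t)$ be the number of
pulls of arm $k$ through round $t$, and $\ell_k(t)$ the round of the latest
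one. We assume a unique optimal arm $k^*$ and put
\[
 \mu_*=\mu_{k^*},\qquad \Delta_k=\mu_*-\mu_k,\qquad
 \cR(T)=\sum_{j=1}^T\Delta_{a_j}.
\]

Patient $j$ is invisible before round $j+D_j$, where the delays $D_j$ are
geometric on $\{1,2,\dots\}$ with parameter $r\in(0,1)$. The delays and the
record sequences are mutually independent. At a round $t\ge j+D_j$ the policy
sees the record $(\min\{X_j,t-j\},\,\delta_j\mathbf 1\{X_j\le t-j\})$. A
visible record is \emph{complete} if $t-j\ge\min\{X_j,\td\}$. The
\emph{completed prefix} of an arm is the longest initial run of its patients
whose records are complete. If it has length $n$, then through age $\td$ it
has the same risk counts and failures as the first $n$ potential records of
the arm.

\subsection{The KM-UCB algorithm}

The parameters are $\alpha>1$, $\gamma\ge2$, $c\ge0$ and integers $L\ge0$,
$n_{\mathrm{init}}\ge1$.

\begin{definition}\textbf{(Greenwood index)}
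With $\Shat$ and $\shat^2$ computed from all records of arm $k$ visible at
round $t$, set
\[
 U_k(t)=\Shat+\sqrt{2\alpha\shat^2\ln t},\qquad
 U_k^+(t)=U_k(t)+\frac{c\ln t}{N_k(t)} .
\]
If no record is visible, $U_k(t)=0$.
\end{definition}

\begin{definition}\textbf{(Review bound)}
Let $w_0=1/2$ and $w_l=1/[4|l|(|l|+1)]$ for integers $l\ne0$, so that
$\sum_lw_l=1$. Put $x_{t,l}=\gamma\ln t+\ln(K/w_l)$ and
$\lambda_{t,n,l}=2^l\sqrt{nx_{t,0}}$. With $n$, $A$ and $W$ taken from the
completed prefix of arm $k$ at round $t$, set
\[
 \rho=\inf_{l\in\mathbb Z}\Bigl\{\frac{\lambda_{t,n,l}W}2
        +\frac{x_{t,l}}{\lambda_{t,n,l}}\Bigr\},\qquad
 \Cp_k(t)=\exp\bigl(-[A-\rho]_+\bigr).
\]
If $W=0$, take $\rho=0$, so that $\Cp_k(t)=1$.
\end{definition}

\begin{definition}\textbf{(KM-UCB with review)}\label{def:policy}
The first $J_0=Kn_{\mathrm{init}}$ rounds cycle through the arms. For
$t\ge J_0$, let $b$ maximize $U_b(t)$ and let the \emph{candidate} $k$
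maximize $\Cp_k(t)$, with ties broken by arm order. The decision at time $t$
is $a_{t+1}=k$ if
\begin{equation}\label{eq:review}
 \Cp_k(t)>U_b^+(t)\qquad\text{and}\qquad t-\ell_k(t)\ge L,
\end{equation}
and $a_{t+1}=b$ otherwise.
\end{definition}

\subsection{Concentration at the decision times}

\begin{lemma}\textbf{(Validity and radius of the review bound)}
\label{lem:review}
For $t\ge2$ we have $\Prob(\Cp_{k^*}(t)<\mu_*)\le1/t$. On every arm,
$\rho\le3\sqrt{Wx_{t,0}}$.
\end{lemma}
\begin{proof}
If $\Cp_{k^*}(t)<\mu_*$, then $A-\Lambda_{k^*}>\rho$. So for some $n\le t$
and some $l$, the first $n$ potential records of arm $k^*$ realize the event
in Lemma~\ref{lem:tails}(a) with $\lambda=\lambda_{t,n,l}$ and $x=x_{t,l}$.
This has probability at most $t\sum_le^{-x_{t,l}}\le1/t$.

If $W>0$, then $n^{-2}\le W\le2$. Choose $l$ with
$v=2^l\sqrt{nW}\in[1,2)$, so that $4^{|l|}\le4n\le4t$. Since
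$w_l\ge4^{-|l|}w_0$, we have $x_{t,l}\le x_{t,0}+\ln(4t)\le2x_{t,0}$. Also
$\lambda_{t,n,l}=v\sqrt{x_{t,0}/W}$. Therefore
$\rho\le(v/2+2/v)\sqrt{Wx_{t,0}}\le3\sqrt{Wx_{t,0}}$.
\end{proof}

We follow one quantity per arm, its \emph{spread}
\[
 \omega_k(t)=\operatorname{diam}\bigl\{\mu_k,\ \Cp_k(t),\ U_k(t),\ U_k^+(t)\bigr\}.
\]
Fix a horizon $T\ge J_0$ and put
\begin{equation}\label{eq:constants}
 x=\gamma\ln T+\ln(2K),\quad h=\Bigl\lceil\td+\frac xr\Bigr\rceil,\quad
 B_1=\frac{1024\,\alpha x}p,\quad B_2=\frac{144\sqrt\alpha\,h}p+4cx .
\end{equation}
Note that $h\ge x\ge1$, and that $x\ge x_{t,0}\ge2\ln t$ for $t\le T$.

\begin{lemma}\textbf{(A large spread requires few pulls)}\label{lem:spread}
There is an event $\cG$ of probability at least $1-2/T$ on which, for all
arms $k$, all $J_0\le t\le T$ and all $g\in(0,1]$,
\[
 \omega_k(t)\ge\frac g2\quad\Longrightarrow\quad
 N_k(t)\le M_k(g):=\frac{B_1\Lambda_k}{g^2}+\frac{B_2}g .
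\]
\end{lemma}
\begin{proof}
Put $s_n=np/2-x$. Let $\cG$ be the event that $D_j\le h$ for all $j\le T$
and that, for every arm $k$ and every $n\le T$ with $s_n>0$, the first $n$
potential records satisfy
\begin{equation}\label{eq:good}
 Y(\td)\ge s_n,\qquad |\sqrt A-\sqrt{\Lambda_k}|\le\sqrt{x/s_n}.
\end{equation}
We have $\Prob(D_j>h)=(1-r)^h\le e^{-x}$. Since
$\E e^{-Y(\td)}\le(1-p/2)^n\le e^{-np/2}$, Markov's inequality gives
$\Prob(Y(\td)<s_n)\le e^{-x}$. With Lemma~\ref{lem:tails}(b), we obtain
$\Prob(\cG^c)\le(1+3K)Te^{-x}\le2/T$.

Work on $\cG$ and let $m=N_k(t)$. We may assume $m>B_2$. Every patient
enrolled by round $t-h$ has a complete record. The completed prefix therefore
has length $n\ge m-h$, and $s:=s_n\ge mp/2-3h/2\ge mp/4$. Set
$\varphi=\sqrt{\Lambda_kx/s}$ and $\psi=h/s$. For this prefix,
\eqref{eq:good} gives
\[
 |A-\Lambda_k|\le2\varphi+\psi,\qquad \sqrt{Ax/s}\le\varphi+\psi .
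\]
The visible data consist of the prefix and at most $h$ further records.
Adding records cannot lower $Y(\td)$, so by Lemma~\ref{lem:det} their
Nelson--Aalen sum $A'$ satisfies $|A'-A|\le\psi$. The map
$z\mapsto e^{-[z]_+}$ is $1$-Lipschitz. Hence Lemmas~\ref{lem:det}
and~\ref{lem:review} give
\begin{align*}
 |\Cp_k(t)-\mu_k|&\le|A-\Lambda_k|+3\sqrt{Ax/s}\le5\varphi+4\psi,\\
 |U_k(t)-\mu_k|&\le1/s+|A'-\Lambda_k|+\sqrt{\alpha A'x/s}
   \le2\varphi+3\psi+\sqrt\alpha\,(\varphi+2\psi).
\end{align*}
Adding these and $U_k^+(t)-U_k(t)\le cx/m$, and using $s\ge mp/4$, we get
\[
 2\omega_k(t)\le2\sqrt\alpha\,(8\varphi+9\psi)+\frac{2cx}m
 \le\sqrt{\frac{B_1\Lambda_k}m}+\frac{B_2}{2m}
 \le\frac g2+\frac{B_1\Lambda_k}{2gm}+\frac{B_2}{2m}.
\]
If $2\omega_k(t)\ge g$, this rearranges to $m\le M_k(g)$.
\end{proof}

\subsection{Regret analysis}

While the review bound of the optimal arm is valid, every mistake involves a
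large spread, either on the arm being pulled or on an arm pulled recently.

\begin{lemma}\textbf{(Two kinds of suboptimal decision)}\label{lem:dichotomy}
Let $t\ge J_0$ and suppose $\Cp_{k^*}(t)\ge\mu_*$. Let $k$ be the candidate,
and suppose the selected arm $a=a_{t+1}$ is suboptimal. Then at least one of
the following holds:
\begin{enumerate}
\item[\textup{(i)}] $\omega_a(t)\ge\Delta_a/2$;
\item[\textup{(ii)}] $\omega_k(t)\ge\max\{\Delta_a,\Delta_k\}/2$ and
 $t-\ell_k(t)<L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Cp_k(t)\ge\mu_*$, we have $\omega_k(t)\ge\Delta_k$. Suppose (i)
fails. Then $a\ne k$, so $a$ is the maximizer of the index and
\eqref{eq:review} does not hold. Moreover,
\[
 U_k(t)\le U_a^+(t)<\mu_a+\Delta_a/2=\mu_*-\Delta_a/2\le\Cp_k(t)-\Delta_a/2 .
\]
This shows that $\omega_k(t)\ge\Delta_a/2$ and that the first condition in
\eqref{eq:review} holds. The second must therefore fail.
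\end{proof}

\begin{theorem}\textbf{(Regret bound for KM-UCB with review)}\label{thm:regret}
In the model of Section~\ref{sec:model}, the policy of
Definition~\ref{def:policy} satisfies, for every $T\ge J_0$,
\begin{equation}\label{eq:explicit}
 \E[\cR(T)]\le\sum_{k\ne k^*}\Bigl[(1+4L)\frac{B_1\Lambda_k}{\Delta_k}
  +\Bigl(1+2L\ln\frac e{\Delta_k}\Bigr)B_2
  +n_{\mathrm{init}}\Delta_k\Bigr]+\ln T+2 .
\end{equation}
In particular \eqref{eq:target} holds, where, with $\kappa=\gamma+\log_2(2K)$,
\begin{align*}
 C&=1024\,\alpha\kappa(1+4L)/p^3,\\
 C_{\mathrm{rem}}&=5+\sum_{k\ne k^*}\Bigl[2n_{\mathrm{init}}\Delta_k
   +\Bigl(1+2L\ln\frac e{\Delta_k}\Bigr)
    \Bigl(\frac{144\sqrt\alpha\,(2\td+2+\kappa/r)}p+4c\kappa\Bigr)\Bigr].
\end{align*}
\end{theorem}
\begin{proof}
Initialization costs $n_{\mathrm{init}}\sum_k\Delta_k$. A decision costs at
most one. In expectation, the event $\cG^c$ therefore costs at most $2$, and
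by Lemma~\ref{lem:review} the decisions with $\Cp_{k^*}(t)<\mu_*$ cost at most
$\sum_{t=2}^T1/t\le\ln T$. It remains to bound, on $\cG$, the cost of the two
kinds of decision in Lemma~\ref{lem:dichotomy}.

A decision of kind (i) that selects $a$ has $1\le N_a(t)\le M_a(\Delta_a)$ by
Lemma~\ref{lem:spread}, and it increases $N_a$. These decisions cost at most
$\Delta_aM_a(\Delta_a)=B_1\Lambda_a/\Delta_a+B_2$.

Now consider the decisions of kind (ii) with a given candidate $k$, and put
$g_k=\max\{\Delta_k,\min_{a\ne k^*}\Delta_a\}$. Those costing at least $g$
have $1\le N_k(t)\le M_k(\max\{g,g_k\})$, again by Lemma~\ref{lem:spread}.
Each value of $N_k(t)$ determines $\ell_k(t)$, so it allows at most $L$ times
$t$. Integrating the number of decisions that cost at least $g$, we bound
their total cost by
\[
 L\int_0^1M_k(\max\{g,g_k\})\,dg
 \le L\Bigl(\frac{2B_1\Lambda_k}{g_k}+B_2\ln\frac e{g_k}\Bigr).
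\]
For $k\ne k^*$ we have $g_k=\Delta_k$. The bound for $k^*$ is at most the
bound for a second-best arm, which has the same $g_k$ and a larger
$\Lambda_k$. The sum over all candidates is thus at most twice the sum over
$k\ne k^*$. This proves \eqref{eq:explicit}.

Finally, $\Lambda_k\le V_k/p^2$ by \eqref{eq:V}. Since $T\ge2$, we have
$x\le\kappa\ln T$ and $1\le2\ln T$, hence $h\le(2\td+2+\kappa/r)\ln T$.
Substitution in \eqref{eq:constants} and \eqref{eq:explicit} gives the stated
constants.
\end{proof}

%% ===========================================================================
\section{Conclusion}\label{sec:conclusion}

The regret bound for KM-UCB follows from the product inequality and a
deterministic count. Its variance dependence comes from the square-root
scale, on which the deviation bound for the Nelson--Aalen estimate does not
involve the hazard. We have not optimized the numerical factors. Like the
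proof in \cite{CP}, ours loses powers of $p$ by bounding every risk count by
the one at the target age. It would be interesting to remove this loss from
$C$ with an equally short argument.

%% ===========================================================================
\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}
{\Large Supplementary Materials}
\end{center}

\section{Proof of the Empirical Bernstein Bound}\label{app:bernstein}

Besides Lemma~\ref{lem:product}, we use two classical inequalities for
i.i.d.\ samples. For $z>0$, the Dvoretzky--Kiefer--Wolfowitz inequality
\cite{Massart} gives $\Prob(\sup_u|Y(u)/n-y(u)|>z)\le2e^{-2nz^2}$. By
Hoeffding's inequality \cite{Hoeffding}, an average of $n$ i.i.d.\ variables
in $[0,b]$ differs from its mean by more than $bz$ with probability at most
$2e^{-2nz^2}$.

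\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
We may assume $\varepsilon<1/10$. Put
\[
 \eta=\sqrt{2w/n},\qquad \nu=\int_0^{\td}\frac{d\Lambda}y,\qquad
 \beta=\eta\sqrt\nu,\qquad \lambda=\frac{2w}\beta=\frac{n\eta}{\sqrt\nu}.
\]
Since $\Lambda\le\nu\le\Lambda/p\le p^{-2}$, we have $\beta\le\varepsilon$.

The quantity $n^{-1}\int_0^{\td}y^{-2}\,dN$ is an average of i.i.d.\
variables in $[0,p^{-2}]$ with mean $\nu$. Apply the two classical
inequalities with $z=\eta/2$. Outside probability $4e^{-w}$, this average is
within $\eta/(2p^2)\le\varepsilon\nu/2$ of $\nu$, and $Y(u)/n$ is within
$\eta/2\le\varepsilon y(u)/2$ of $y(u)$ for all $u\le\td$. As
$W=\int_0^{\td}Y^{-2}\,dN$, it follows that
\begin{equation}\label{eq:Wcompare}
 e^{-2\varepsilon}\beta^2\le2wW\le e^{2\varepsilon}\beta^2,\qquad
 \frac\lambda{Y(\td)}\le\frac{2\eta}{p\sqrt\Lambda}\le\varepsilon .
\end{equation}

Next apply \eqref{eq:product} to $\lambda$ and to $-\lambda$, with
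$x=(1-10\varepsilon)w$. For $|z|\le\varepsilon$ we have
$\ln(1+z)\ge z-e^\varepsilon z^2/2$. Outside a further probability $2e^{-x}$,
therefore,
\[
 |A-\Lambda|\le\frac{e^\varepsilon\lambda W}2+\frac x\lambda
 \le\frac\beta2\bigl(e^{3\varepsilon}+1-10\varepsilon\bigr)
 \le(1-3\varepsilon)\beta .
\]
All $Y_i$ are at least $2$, so
$0\le-\ln\Shat-A\le W\le\beta^2\le\varepsilon\beta$. Thus
$d=|\ln(\mu/\Shat)|\le(1-2\varepsilon)\beta\le\varepsilon$, and
\eqref{eq:Wcompare} gives
\[
 |\Shat-\mu|\le\Shat\,de^d\le\Shat\,e^{-\varepsilon}\beta
 \le\Shat\sqrt{2wW}\le\sqrt{2w\shat^2}.\qedhere
\]
\end{proof}

\begin{remark}\textbf{(Comparison with \cite[Theorem~2.2]{CP})}
In the notation of \cite{CP}, that theorem bounds the same probability by
$2e^{-c_\delta(n,w)w}+\Prob(\mathcal R_\delta^c)+6e^{-w}$, where $\delta$ is a
tolerance and $\mathcal R_\delta$ is a good event. The definitions there give
$c_\delta(n,w)\le1-C_G\delta$ and $C_G\ge10(1+1/\Lambda)/p$. The sample
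conditions require a remainder radius $\eta_n(w)$, whose first term is
$2w\sqrt\Lambda/(np^2)$, to be at most $\delta\sqrt{2wV/n}$. Since
$V\le\Lambda/p$, they force $\sqrt{2w/n}\le\delta p^{3/2}$, and hence
$10\varepsilon\le C_G\delta$. Theorem~\ref{thm:bernstein} therefore implies
that bound, even with the term $\Prob(\mathcal R_\delta^c)$ removed.
\end{remark}

\end{document}
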